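# Global Dictionary Learning at the Cost of Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an incoherent, overcomplete dictionary can be learned without initialisation in essentially the time needed to synthesise the training signals. We introduce the Compressed Spectral Bisection (CSB) algorithm, which repeatedly splits training signals into random groups of atoms and processes the groups by compressed thresholding. Consider a $d\times K$ dictionary with bounded operator norm and coherence $\mu$, and random $S$-sparse signals at constant signal-to-noise ratio. CSB recovers every atom to accuracy $\varepsilon$ with high probability in $\tilde O(SdK/\varepsilon^2+S^3d)$ operations, for all $S$ up to $\min\{\mu^{-2},K\}$ divided by logarithmic factors. For $S\le\sqrt K$ and constant accuracy, the cost is $\tilde O(SdK)$ and $\tilde O(K)$ signals suffice. We prove that this cost is optimal up to logarithmic factors among all methods that assemble their atoms by linear operations on the training signals.

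## 1 Introduction

Many classes of high-dimensional signals admit a short description in a suitable dictionary. This means that there is a matrix $\Phi=(\phi_1,\dots,\phi_K)$ of unit vectors in $\mathbb R^d$, called atoms, such that each signal is close to a combination of $S\ll d$ of them. Dictionary learning is the task of finding $\Phi$ from examples. Given $Y=(y_1,\dots,y_N)$, one looks for a factorisation $Y\approx\Phi X$ in which $X$ has sparse columns [14, 2]. Producing a signal from its coefficients takes $O(Sd)$ operations, so producing $K$ signals takes $O(SdK)$. We ask how much more it costs to go in the opposite direction.

Fast algorithms have so far come with local guarantees. Random subsampling accelerates online methods [12], but without a guarantee that the generating dictionary is identified. Schnass and Teixeira [17] inserted a Johnson–Lindenstrauss embedding into the thresholding step of the ITKrM algorithm [16]. Their algorithm IcTKM thresholds a signal in $\tilde O(SK)$ instead of $O(dK)$ operations. It reaches accuracy $\varepsilon$ from $\tilde O(K/\varepsilon^2)$ signals and tolerates sparsity levels up to $\mu^{-2}$ divided by a logarithm. However, it must be started within distance $O(1/\sqrt{\max\{S,\log K\}})$ of every atom.

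Algorithms with global guarantees are much more expensive. For sparsity levels below $\sqrt d$, the clustering methods of [6, 1] compare all pairs of signals, at cost $N^2d$. The spectral initialisation of [5] takes $\tilde O(Kd^2N)$ operations with $N=\tilde O(SK)$. Higher sparsity levels can be reached by sum-of-squares programming [7, 11], by tensor methods [4, 10] and, for random dictionaries, by intersecting subspaces [13]. Bases are treated in [18, 19], and a recent atom-by-atom refinement is analysed under an orthogonality assumption in [8]. To our knowledge, none of these guarantees comes with a running time below order $dK^2$, the price of one uncompressed pass over $K$ signals. Compressing the pairwise comparisons would help for very small $S$. But detecting a shared atom in this way takes about $S^2$ dimensions, and the test breaks down beyond $S\approx\sqrt d$.

**Main Contribution.** We show that the speed of compressed thresholding is available from the start of the learning process. Under the assumptions of the main theorem of [17], up to logarithmic factors and without any initial dictionary, CSB recovers all atoms to accuracy $\varepsilon$ in
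$$\tilde O\big(SdK/\varepsilon^2+S^3d\big)$$
operations. The first term is the cost of the local algorithm, and it dominates whenever $S\le\sqrt K/\varepsilon$. For polylogarithmic sparsity and constant accuracy, the running time is nearly linear in the size $dK$ of the output. We also prove that $\tilde\Omega(SK)$ linear operations on vectors in $\mathbb R^d$ are needed to assemble the atoms from the signals, even if all other computation is free.

Several ingredients are known. Covariance matrices weighted by correlations with a training signal appear in [5, 13]. Recursive spectral splitting is used for independent component analysis in [22]. Compressed thresholding is due to [17], and our last step is a compressed version of the signal-means update of [16]. The new idea is to represent a whole group of atoms by one Gaussian vector and to split groups by a critical branching process. Smaller groups are more numerous but can be compressed further, and the two effects cancel at every scale.

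**Outline.** Section 2 fixes the notation and the signal model. Section 3 presents the algorithm, its cost and the recovery theorem. Section 4 contains the lower bound, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Notation and Signal Model

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The $k$th entry of a vector $a$ is $a(k)$. The coherence of the generating dictionary is $\mu=\max_{j\ne k}|\langle\phi_j,\phi_k\rangle|$. Running times count arithmetic operations on real numbers. Reading a signal costs $d$ operations, and drawing a random number costs one.

Training signals are independent copies of
$$y=\Phi x+r,\qquad x(k)=\sigma(k)\,c(p(k)).\tag{1}$$
Here $p$ is a uniform permutation, $\sigma$ is a uniform sign sequence, $c$ is a random nonnegative unit vector supported on $\{1,\dots,S\}$, and $r\sim\mathcal N(0,\rho^2I_d)$. All four are independent. This is the exactly sparse, Gaussian-noise case of the model in [17], without its scalar normalisation factor.

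One parameter $B\ge1$ bounds the operator norm, the noise level and the dynamic range:
$$\|\Phi\|^2\le B,\qquad d\rho^2\le B,\qquad \frac1{BS}\le c(k)^2\le\frac BS\quad(k\le S).\tag{2}$$
Since $K=\|\Phi\|_F^2\le Bd$, we have $\rho^2\le B^2/K$. The covariance $\Sigma=\mathbb E\,yy^\top=\Phi\Phi^\top/K+\rho^2I$ therefore satisfies $\|\Sigma\|\le2B^2/K$. Both $K>d$ and $K\le d$ are allowed.

The algorithm is given $K$, $S$, $B$ and the fourth moment $\alpha=\mathbb E\,x(1)^4\ge1/(SK)$. For flat coefficients, $c(k)=1/\sqrt S$, we have $\alpha=1/(SK)$.

Given a target error $\varepsilon$ and a failure probability $\eta$, both in $(0,1/2]$, we set
$$\lambda=\log\frac{dK}{\varepsilon\eta},\qquad L=\lceil C_0B\lambda\rceil,$$
where $C_0$ is a sufficiently large absolute constant. The symbol $\tilde O$ hides a fixed power of $L$. We have not tried to optimise these powers.

## 3 Fast Global Dictionary Learning via CSB

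### 3.1 Splitting Signals into Atoms

To a vector $v\in\mathbb R^d$ we associate its *energy* $s=\|v\|^2$ and the matrix
$$M_v=\sum_k\langle v,\phi_k\rangle^2\,\phi_k\phi_k^\top .$$
Up to scaling and a small bias, this is a slice of the fourth cumulant of $y$, so it can be estimated from data. Think of $v$ as having inner products of order one with a group of about $s$ atoms, and small inner products with the rest. A training signal multiplied by $\sqrt S$ is such a vector, with $s\approx S$.

If $s\mu^2\ll1$, then every atom is an approximate eigenvector of $M_v$, with eigenvalue $\langle v,\phi_k\rangle^2$. Let $\theta\approx0.674$ be the median of $|\xi|$ for $\xi\sim\mathcal N(0,1)$, and let $f$ approximate a unit step at $\theta^2$. For a standard Gaussian vector $g$, the *child* $v'=f(M_v)g$ satisfies
$$\langle v',\phi_k\rangle\approx f\big(\langle v,\phi_k\rangle^2\big)\,\langle g,\phi_k\rangle .$$
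Atoms below the threshold disappear. Atoms above it receive a fresh Gaussian coefficient and pass the next threshold with probability one half. If every vector has two children, the groups halve in size while their number doubles.

To make this fast we use embeddings in the style of [3],
$$\Gamma=\sqrt{d/m}\;PU\Pi .\tag{3}$$
Here $\Pi$ is a diagonal matrix of random signs, $U$ is the orthogonal discrete cosine transform, and $P$ selects $m$ coordinates independently and uniformly. Computing $U\Pi y$ costs $O(d\log d)$. After that, a compressed inner product costs $O(m)$, for any choice of $m$.

### 3.2 The Proposed Algorithm

Set $H=\lceil20\lambda\rceil$, $\gamma=L^{-2}$ and $\tau=L^{-7}S^{-1/2}$.

**The filter.** With $D=2L^{11}$ and $\pi(t)=(t+L^3)/(2L^3)$, define the polynomial
$$f(t)=\sum_{D\pi(\theta^2)\le j\le D}\binom Dj\pi(t)^j(1-\pi(t))^{D-j}.$$
On $[-L^3,L^3]$ this is a binomial tail probability. Thus $0\le f\le1$ and $|f'|\le D/(2L^3)=L^8$ there. On the same interval, Hoeffding's inequality gives
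$$f(t)\le e^{-L}\ \text{ for }t\le\theta^2-\gamma,\qquad f(t)\ge1-e^{-L}\ \text{ for }t\ge\theta^2+\gamma.\tag{4}$$

**The estimate of $M_v$.** For a vector $v$ of energy $s$, put $q=1+sS/K$. We use the first $N_v=\lceil L^{36}q^2K\rceil$ signals of the current batch. Let $\hat\Sigma=N_v^{-1}\sum_{n\le N_v} y_ny_n^\top$, and write
$$G_v(A)=(v^\top Av)A+2Avv^\top A .$$
If $sS>L^{-16}K$, we call $v$ *heavy* and use the empirical cumulant
$$\hat M_v=\frac1\alpha\Big(\frac1{N_v}\sum_{n\le N_v}\langle v,y_n\rangle^2y_ny_n^\top-G_v(\hat\Sigma)\Big).\tag{5}$$
Otherwise $v$ is *light*, and we select signals by compressed thresholding in dimension $m=\lceil L^{20}sS\rceil$:
$$\mathcal T_v=\{n\le N_v:|\langle\Gamma v,\Gamma y_n\rangle|\ge\tfrac23\tau\},\qquad \hat M_v=\frac1{\alpha N_v}\sum_{n\in\mathcal T_v}\langle v,y_n\rangle^2y_ny_n^\top.\tag{6}$$
The matrices $\hat M_v$ and $\hat\Sigma$ are never formed. They are only applied to vectors.

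**Algorithm 3.1 (CSB).** A vector is *retained* if its energy lies in $[1/4,L^3S]$, and is discarded otherwise.

1. *Seeding.* Draw $n_0=\lceil L^2K/S\rceil$ signals. Level $0$ consists of these signals multiplied by $2\sqrt{BS}$.
2. *Bisection.* For $l=0,\dots,H-1$, draw a new matrix $\Pi$ and a new batch of $\lceil L^{36}(1+L^3S^2/K)^2K\rceil$ signals. For each retained $v$ on level $l$, put two children $f(\hat M_v)g$ on level $l+1$, each with its own $g\sim\mathcal N(0,I_d)$. If the total energy of the retained vectors ever exceeds $L^6K$, abandon the run and return to Step 1.
3. *Removing duplicates.* Normalise the retained vectors on level $H$ and embed them with a new $\Gamma$ of dimension $L^4$. Go through them in order. Keep a vector if its compressed inner products with all vectors kept so far are below $1/2$ in magnitude. Call the kept vectors $\psi_k$.
4. *Compressed thresholding and means.* Draw $\lceil L^4K/\varepsilon^2\rceil$ new signals and a new $\Gamma$ of dimension $L^6S$. Let $\hat\sigma_n(k)$ be the sign of $\langle\Gamma\psi_k,\Gamma y_n\rangle$ if its magnitude is at least $1/(2\sqrt{BS})$, and zero otherwise. Output the normalised sums $\sum_n\hat\sigma_n(k)y_n$.

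### 3.3 Computational Complexity

For a light vector of energy $s$, thresholding $\tilde O(K)$ signals in dimension $\tilde O(sS)$ costs $\tilde O(sSK)$. Only $\tilde O(sS)$ signals are selected, so applying $\hat M_v$ costs $\tilde O(sSd)$. For a heavy vector, applying $\hat M_v$ costs $O(N_vd)=\tilde O(s^2S^2d/K)$. Recall that $K\le Bd$, that $s=\tilde O(S)$, and that $f$ has degree $\tilde O(1)$. In both cases, therefore, creating the two children takes
$$s\cdot\tilde O\big(Sd(1+S^2/K)\big)\tag{7}$$
operations.

The cost is thus proportional to the energy, however the energy is divided among the vectors. A run with total energy $\tilde O(K)$ costs $\tilde O(SdK+S^3d)$.

### 3.4 Recovery Analysis

We first state the result in the setting of the main theorem of [17]. The exact version is Theorem A.1.

**Theorem 3.2.** *Let $\Phi\in\mathbb R^{d\times K}$ be any dictionary with operator norm $O(1)$ and coherence $\mu$. Let the signals follow (1) with flat coefficients and $\rho^2=O(1/d)$, and assume*
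$$S\le\frac{\min\{\mu^{-2},K\}}{\operatorname{polylog}(dK/(\varepsilon\eta))}.$$
*Then, except with probability $\eta$, CSB outputs $K$ vectors which, up to order and signs, are within distance $\varepsilon$ of the atoms. It uses $\tilde O(K/\varepsilon^2+S^4/K)$ signals and $\tilde O(SdK/\varepsilon^2+S^3d)$ operations.*

The dictionary need not be random. For $\mu^2=\tilde O(1/d)$ and $K\asymp d$, the theorem covers all sparsity levels up to $d/\operatorname{polylog}d$. At constant accuracy, the cost is $\tilde O(d^2)$ for polylogarithmic $S$ and $\tilde O(d^{5/2})$ for $S=\sqrt d$. It remains below the cost of a single uncompressed pass until $S\approx d^{2/3}$.

*Proof sketch.* The estimates (5) and (6) are accurate in operator norm, so the atoms are approximate eigenvectors of $\hat M_v$ as well. The fate of atom $k$ is then decided by the numbers $\langle g,\phi_k\rangle$, which do not depend on the data. The vectors carrying this atom form an almost critical branching process. It survives for $H$ generations with probability of order $1/H$, so polylogarithmically many seeds per atom suffice. Criticality also keeps the expected total energy at $\tilde O(K)$. The vectors carrying a given *pair* of atoms form a subcritical process, which dies out. The last level therefore consists of single atoms, and these are accurate enough for thresholding to find all supports and signs. ∎

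**Remark 3.3 (Noiseless signals).** Suppose that the coefficients are flat and $\rho=0$, and run CSB with $\varepsilon=1/2$. The proof shows that Step 4 finds the exact coefficient matrix $X$ of its $N=\tilde O(K)$ signals. By (11) below, $\|(K/N)XX^\top-I\|\le1/2$ with high probability. Each step $\Psi\leftarrow\Psi+(K/N)(Y-\Psi X)X^\top$ then halves $\|\Psi-\Phi\|_F$ at cost $O(SdN)$. So the dependence on the final accuracy becomes logarithmic.

**Remark 3.4 (Fast matrix multiplication).** Theorem 3.2 uses only classical matrix products. A $K\times K$ matrix can be multiplied by a $K\times K^{0.32}$ matrix in $K^{2+o(1)}$ operations [21]. On each level, the $\tilde O(K/s)$ heavy vectors with energy in $[s,2s)$ share the same $\tilde O(s^2S^2/K)$ signals. Processing them together costs $K^{o(1)}\tilde O\big(ds^2S^2K^{-1}(1+K^{0.68}/s)\big)$. Since $s=\tilde O(S)$, the total cost becomes $K^{o(1)}\tilde O(SdK/\varepsilon^2)$ for all $S\le K^{0.66}$.

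## 4 A Matching Lower Bound

Writing down a dictionary takes $dK$ operations. We now show that the further factor $S$ cannot be avoided if the atoms are obtained by combining signals.

A *combination scheme of length $t\ge K$* starts from $y_1,\dots,y_N$ and creates $t$ further vectors. Each is a linear combination of two earlier vectors, and the last $K$ are the output. The choice of vectors and scalars may depend in any way on the data, and even on $\Phi$. Intermediate results may be reused, and the scalars need not be bounded.

**Theorem 4.1.** *Let $N$ signals follow (1) and (2), with $\rho^2=1/d$. Except with probability $3e^{-K}$, every combination scheme whose output is within distance $1/2$ of the atoms, up to order and signs, has length*
$$t\ge\frac{c\,SK}{B^4\log(2BdKN)},$$
*where $c>0$ is an absolute constant.*

The proof is in Appendix C. Each step of a scheme is an operation on vectors of length $d$, and Step 4 of CSB is such a scheme. Hence, for $B=O(1)$, $S\le\sqrt K$, constant accuracy and polynomially many signals, the whole of CSB costs only logarithmic factors more than the cheapest way of assembling its output from the signals. The bound does not apply to methods that operate on individual coordinates, such as fast matrix multiplication.

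## 5 Conclusions

We have shown that compressed thresholding supports global dictionary learning, and not only local refinement. Up to logarithmic factors, the initial dictionary required in [17] can be dispensed with throughout the sparsity range of that work. For $S\le\sqrt K$ this carries no additional cost, and learning is as fast as synthesis.

Our guarantees are asymptotic. The powers of $L$ are far too large to guide an implementation, and we make no claim about practical performance. Two theoretical questions remain. The first is whether the term $S^3d$ can be removed for all sparsity levels. The second concerns highly overcomplete dictionaries. Our bounds depend polynomially on $B\ge K/d$, and the best possible dependence is unknown.

## Appendix A: Exact Statement and Proof of Theorem 3.2

**Theorem A.1.** *Assume (1), (2) and*
$$S\max\{\mu^2,1/K\}\le L^{-30}.\tag{8}$$
*Then, except with probability $\eta$, CSB stops after reading $\tilde O(K/\varepsilon^2+S^4/K)$ signals and performing $\tilde O(SdK/\varepsilon^2+S^3d)$ operations. Its output consists of $K$ unit vectors which, after reordering and changing signs, satisfy $\|\bar\psi_k-\phi_k\|\le\varepsilon$ for all $k$.*

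Theorem 3.2 is the special case of flat coefficients and $B=O(1)$.

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{C\lambda-cL}$, where $C,c>0$ are absolute constants independent of $C_0$. By (8) we have $L^{30}\le K$, so a run involves only $e^{O(\lambda)}$ vectors and signals. We may therefore take union bounds over all of them. For large $C_0$, the resulting failure probability is below $e^{-5\lambda}$. We also use freely that $L$ is large, that $B\le L/C_0$, and that $H\le L$.

*Proof.* We first analyse one run of Steps 1 and 2, ignoring the energy limit.

**The forest.** Consider $n_0$ complete binary trees of depth $H$, one for each seed. Attach an independent standard Gaussian vector $g_w$ to every non-root node $w$, and set $\xi_w=\Phi^\top g_w$. The algorithm creates a vector $v_w$ if $w$ is a root or its parent was retained. In that case we write $a_w=\Phi^\top v_w$.

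Let $\mathcal I$ be the support of the seed of a tree. For the nodes of this tree define sets $J(w)\supseteq J^+(w)$ as follows. At the root, $J=J^+=\mathcal I$. If $w$ is a child of $u$, then
$$J(w)=J^+(u),\qquad J^+(w)=\{k\in J(w):|\xi_w(k)|\ge\theta-3\gamma\}.$$
We say that $w$ *holds* $k$ if $k\in\mathcal I$ and $|\xi_{w'}(k)|\ge\theta+3\gamma$ for every non-root node $w'$ on the path to $w$, including $w$. These notions depend only on the seed supports and the Gaussian vectors.

**The invariants.** We claim that w.o.p. every created vector satisfies:

- (I1) $\|a_w\|_\infty\le L$ and $\|v_w\|^2\le L^3S$.
- (I2) $|a_w(k)|\le\gamma$ for $k\notin J(w)$.
- (I3) $|a_w(k)|\le\theta-2\gamma$ for $k\notin J^+(w)$.
- (I4) $|a_w(k)|\ge\theta+2\gamma$ if $w$ holds $k$.

At a root, Lemma B.1(i) and (ii) give $\|v_w\|^2\le4BSL^2$ and $\|a_w-2\sqrt{BS}\,x\|_\infty\le\gamma$. On the support we have $2\le2\sqrt{BS}\,|x(k)|\le2B$. All four properties follow.

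Now let $u$ be a retained node satisfying them, and let $w$ be a child of $u$. Write $\hat M=\hat M_{v_u}$ and $F=f(\hat M)$. The batch and the embedding used for $\hat M$ are drawn after $v_u$. Lemma B.3 therefore gives $\|\hat M-M_{v_u}\|\le L^{-11}$ w.o.p. In particular, $\|\hat M\|\le BL^2+1\le L^3$.

For every $k$, by (I1) and (8),
$$\|M_{v_u}\phi_k-a_u(k)^2\phi_k\|=\Big\|\sum_{j\ne k}a_u(j)^2\langle\phi_j,\phi_k\rangle\phi_j\Big\|\le\sqrt B\,\mu\,\|a_u\|_\infty\|a_u\|\le B\mu L\|v_u\|\le L^{-11}.$$
Expanding $\phi_k$ in an eigenbasis of $\hat M$ and using $|f'|\le L^8$, we obtain
$$\|F\phi_k-f(a_u(k)^2)\phi_k\|\le L^8\,\|(\hat M-a_u(k)^2I)\phi_k\|\le2L^{-3}.$$
We have $a_w(k)=\langle F\phi_k,g_w\rangle$, and $g_w$ is independent of $F$ and $a_u$. Hence, w.o.p., for all $k$,
$$\big|a_w(k)-f(a_u(k)^2)\,\xi_w(k)\big|\le2L^{-5/2}\le\gamma/2,\qquad|\xi_w(k)|\le\sqrt L.\tag{9}$$

This gives $\|a_w\|_\infty\le L$. For (I2)–(I4) we combine (9) with (4).

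- If $k\notin J(w)=J^+(u)$, then $a_u(k)^2\le(\theta-2\gamma)^2\le\theta^2-\gamma$. So $|a_w(k)|\le e^{-L}\sqrt L+\gamma/2\le\gamma$, which is (I2).
- If $k\in J(w)\setminus J^+(w)$, then $|a_w(k)|\le\theta-3\gamma+\gamma/2$. Together with (I2), this is (I3).
- If $w$ holds $k$, then so does $u$, and $a_u(k)^2\ge\theta^2+\gamma$. So $|a_w(k)|\ge(1-e^{-L})(\theta+3\gamma)-\gamma/2$, which implies (I4).

It remains to bound the energy of $v_w$. By (I2) for $u$,
$$\hat M=\sum_{k\in J(u)}a_u(k)^2\phi_k\phi_k^\top+E,\qquad\|E\|\le B\gamma^2+L^{-11}\le L^{-3}.\tag{10}$$
Thus all but the largest $|J(u)|$ eigenvalues of $\hat M$ are at most $L^{-3}$, and $f$ maps them to at most $e^{-L}$. W.o.p., all coordinates of $g_w$ in the eigenbasis of $\hat M$ are at most $\sqrt L$ in magnitude. The small eigenvalues then contribute a vector of norm at most $\sqrt{dL}\,e^{-L}\le L^{-4}$ to $v_w$, and
$$\|v_w\|^2\le L|J(u)|+L^{-8}.$$
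Since $|J(u)|\le S$, this completes (I1) and the induction. It also shows that if $w$ is retained, then $J(u)\ne\emptyset$ and $\|v_w\|^2\le2L|J(u)|$.

Call the run *good* if all the events above hold, together with the conclusions of Lemma B.4(a) and (b). A run fails to be good with probability at most $10e^{-5\lambda}$.

**The last level.** In a good run, let $w$ be a retained leaf with parent $u$. By Lemma B.4(b), $J(u)=\{k\}$ for some $k$. Let $\nu$ be the largest eigenvalue of the matrix in (10), with unit eigenvector $e$. We have seen that
$$\|v_w-f(\nu)\langle e,g_w\rangle e\|\le L^{-4}.$$
Since $\|v_w\|\ge1/2$, (4) forces $\nu>\theta^2-\gamma>0.4$. Projecting the equation $\nu e=\hat Me$ onto $\phi_k^\perp$ gives
$$\|(I-\phi_k\phi_k^\top)e\|\le\|E\|/\nu\le2.5L^{-3}.$$
It follows that $\|(I-\phi_k\phi_k^\top)v_w\|\le3L^{-3}\|v_w\|$. So $v_w/\|v_w\|$ is within $5L^{-3}$ of $\pm\phi_k$.

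Conversely, by Lemma B.4(a), every $k$ is held by some leaf. By (I1) and (I4), all nodes on the path to this leaf are retained. The set $J$ of its parent contains $k$, and hence equals $\{k\}$. So every atom is approximated by a retained leaf.

**Restarts.** In a good run, the total retained energy is at most
$$n_0L^3S+4L\sum_u|J(u)|\le2L^5K+4L\sum_u|J(u)|.$$
By Lemma B.4(c) and Markov's inequality, the right-hand side exceeds $L^6K$ with probability at most $128/L^2$. So each run is abandoned with probability at most $1/2$. Except with probability $e^{-\lambda}+10\lceil2\lambda\rceil e^{-5\lambda}\le\eta/2$, the first $\lceil2\lambda\rceil$ independent runs are all good and one of them is completed.

**Steps 3 and 4.** Two normalised leaves have inner product at least $0.9$ in magnitude if they approximate the same atom, and at most $0.1$ otherwise. By Lemma B.2, the embedding in Step 3 changes these numbers by at most $2L^{-1/2}$, w.o.p. So exactly one vector per atom is kept. After reordering and changing signs, $\|\psi_k-\phi_k\|\le5L^{-3}$.

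For a signal in Step 4,
$$|\langle\Gamma\psi_k,\Gamma y\rangle-x(k)|\le|\langle\Gamma\psi_k,\Gamma y\rangle-\langle\psi_k,y\rangle|+|\langle\psi_k-\phi_k,y\rangle|+|\langle\phi_k,y\rangle-x(k)|.$$
By Lemmas B.2 and B.1, the three terms are w.o.p. at most
$$\frac2{\sqrt{LS}},\qquad\frac{5\sqrt2\,B}{L^{5/2}\sqrt S},\qquad\frac\gamma{2\sqrt{BS}},$$
respectively. Each is at most $1/(8\sqrt{BS})$. Therefore $\hat\sigma_n(k)=\operatorname{sign}x_n(k)$ for all $n$ and $k$, where $\operatorname{sign}0=0$.

Fix $k$. The vectors $z_n=\operatorname{sign}(x_n(k))\,y_n$ are independent. By the symmetry of the signs, their mean is $b\phi_k$, where $b=\mathbb E|x(k)|\ge\sqrt S/(K\sqrt B)$. Also $\mathbb E\|z_n\|^2\le2BS/K$, and $\|z_n\|\le L$ w.o.p. With $N=\lceil L^4K/\varepsilon^2\rceil$, (11) gives, w.o.p.,
$$\Big\|\frac1N\sum_nz_n-b\phi_k\Big\|\le O\Big(\sqrt{\frac{BSL}{KN}}+\frac{L^2}N\Big)\le\frac{\varepsilon b}2 .$$
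After normalisation the error is at most $\varepsilon$. The failure probability of Steps 3 and 4 is below $\eta/2$.

**Cost.** By Lemma B.3, the bound (7) holds for every vector processed in a good run. The energy limit therefore bounds the cost of creating children by $\tilde O(SdK+S^3d)$ per run. The seeds and batches contain $\tilde O(K+S^4/K)$ signals, and reading and transforming them costs $\tilde O(dK+dS^3)$.

At most $4L^6K$ leaves are retained, so Step 3 costs $\tilde O(dK+K^2)=\tilde O(dK)$. Step 4 costs $\tilde O(d+SK+Sd)=\tilde O(Sd)$ for each of its $\tilde O(K/\varepsilon^2)$ signals. ∎

## Appendix B: Technicalities

Throughout this appendix we assume (1), (2) and (8). We use the matrix Bernstein inequality [20] in the following form. Let $Z_1,\dots,Z_N$ be independent copies of a random vector in $\mathbb R^d$ or a random $d\times d$ matrix $Z$. Suppose that $\|Z\|\le R$, and that both $\|\mathbb EZZ^\top\|$ and $\|\mathbb EZ^\top Z\|$ are at most $V$. Then, w.o.p.,
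$$\Big\|\frac1N\sum_nZ_n-\mathbb EZ\Big\|\le O\Big(\sqrt{VL/N}+RL/N\Big).\tag{11}$$
For positive semidefinite $Z$ one may take $V=R\|\mathbb EZ\|$.

If $\|Z\|\le R$ holds only w.o.p., we apply (11) to $Z\mathbf 1_{\{\|Z\|\le R\}}$. In every application $\mathbb E\|Z\|^2\le e^{O(\lambda)}$. By Cauchy–Schwarz, truncation then moves the mean by at most $e^{O(\lambda)-cL}$. This is negligible, because all our tolerances are at least $e^{-O(\lambda)}$.

**Lemma B.1 (Signals).** *Fix $u,v\in\mathbb R^d$ with $\|\Phi^\top v\|_\infty\le L$, and let $q=1+S\|v\|^2/K$. W.o.p.:*

- (i) $\|y\|\le L$.
- (ii) $\|\Phi^\top y-x\|_\infty\le\gamma/(2\sqrt{BS})$.
- (iii) $|\langle u,y\rangle|\le B\sqrt{2L/S}\,\|u\|$.
- (iv) $\langle v,y\rangle^2\le L^5q/S$.

*Proof.* Gaussian concentration gives $\|y\|\le\sqrt B+\rho(\sqrt d+\sqrt L)\le L$ w.o.p., which is (i).

Conditionally on $c$ and $p$, the variable $\langle u,y\rangle$ is subgaussian with variance proxy
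$$\sum_kx(k)^2\langle u,\phi_k\rangle^2+\rho^2\|u\|^2\le2B^2\|u\|^2/S.\tag{12}$$
The square of a subgaussian variable is w.o.p. at most $L$ times its variance proxy. This proves (iii). In the same way, $\langle\phi_k,y\rangle-x(k)$ has variance proxy $\mu^2+\rho^2\le2B^2L^{-30}/S$, which proves (ii).

For (iv), let $a=\Phi^\top v$ and $s=\|v\|^2$, and let $\mathcal I$ be the support of $x$. The sum $\sum_{k\in\mathcal I}a(k)^2$ has terms in $[0,L^2]$ and mean at most $BsS/K$. Chernoff's bound for sampling without replacement [9] shows that it is at most $2BsS/K+L^3$ w.o.p. The left-hand side of (12), with $u=v$, is then at most $3B^2s/K+BL^3/S\le L^4q/S$. ∎

**Lemma B.2 (Embeddings).** *For fixed $u,w\in\mathbb R^d$ and $\Gamma$ as in (3), w.o.p.*
$$|\langle\Gamma u,\Gamma w\rangle-\langle u,w\rangle|\le2L^{3/2}\|u\|\|w\|/\sqrt m .$$

*Proof.* The entries of $U$ are at most $\sqrt{2/d}$ in magnitude. Hoeffding's inequality gives $\|U\Pi u\|_\infty\le\sqrt{2L/d}\,\|u\|$ w.o.p., and likewise for $w$. Given such a $\Pi$, the compressed inner product is an average of $m$ independent variables. Each has mean $\langle u,w\rangle$ and is bounded by $2L\|u\|\|w\|$. A second application of Hoeffding's inequality finishes the proof. ∎

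**Lemma B.3 (Compressed cumulant slices).** *Fix $v$ with $\|\Phi^\top v\|_\infty\le L$ and energy $s\in[1/4,L^3S]$. W.o.p., $\|\hat M_v-M_v\|\le L^{-11}$. If $v$ is light, then w.o.p. also $|\mathcal T_v|=\tilde O(sS)$.*

*Proof.* We bound the bias, the sampling error and the compression error in turn.

*Bias.* Let $a=\Phi^\top v$ and $\beta=\mathbb E\,x(1)^2x(2)^2$. From $\|x\|=1$ we get $K\alpha+K(K-1)\beta=1$, and so
$$0\le K^{-2}-\beta=\frac{\alpha-K^{-2}}{K-1}\le\frac{2\alpha}K,\qquad\frac\beta\alpha\le\frac SK.$$
The symmetry of the signs gives
$$\mathbb E\,\langle a,x\rangle^2xx^\top=(\alpha-3\beta)\operatorname{diag}\big(a(k)^2\big)+\beta\big(\|a\|^2I+2aa^\top\big).$$
The matrix $C_v=\mathbb E\langle v,y\rangle^2yy^\top-G_v(\Sigma)$ is a slice of the fourth cumulant of $y$, and is therefore unaffected by the Gaussian noise. Since $\mathbb E\,xx^\top=I/K$,
$$C_v=(\alpha-3\beta)M_v+(\beta-K^{-2})\,\Phi\big(\|a\|^2I+2aa^\top\big)\Phi^\top.$$
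Using $\|M_v\|\le BL^2$ and $\|a\|^2\le Bs$, we find
$$\|C_v/\alpha-M_v\|\le3BL^2S/K+6B^2s/K\le L^6S/K\le L^{-24}.$$

*Sampling error.* Let $Z=\alpha^{-1}\langle v,y\rangle^2yy^\top$. By Lemma B.1 and $\alpha^{-1}\le SK$, we have $\|Z\|\le L^7qK$ w.o.p. Moreover,
$$\|\mathbb EZ\|\le\|C_v\|/\alpha+3sSK\|\Sigma\|^2\le BL^2+1+12B^4sS/K\le L^4q.$$
As $N_v\ge L^{36}q^2K$, (11) shows that the empirical mean of $Z$ is within $O(L^{-12})$ of $\mathbb EZ$.

Next apply (11) to $yy^\top$, with $R=L^2$ and $V=L^4/K$. This gives $\|\hat\Sigma-\Sigma\|\le L^{-15}/(qK)$, and in particular $\|\hat\Sigma\|\le L^2/K$. Hence
$$\alpha^{-1}\|G_v(\hat\Sigma)-G_v(\Sigma)\|\le3sSK\,\|\hat\Sigma-\Sigma\|\big(\|\Sigma\|+\|\hat\Sigma\|\big)\le6L^{-13}.$$
So the right-hand side of (5) is within $O(L^{-12})$ of $M_v$, whether $v$ is heavy or light. This settles the heavy case.

*Compression error.* Let $v$ be light. The term $G_v(\hat\Sigma)$, which (6) omits, satisfies
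$$\alpha^{-1}\|G_v(\hat\Sigma)\|\le3L^4sS/K\le3L^{-12}.$$
By Lemmas B.1(i) and B.2, all compressed inner products in (6) are w.o.p. accurate to within $2L^{5/2}\sqrt{s/m}\le\tau/3$. Every omitted signal therefore has $|\langle v,y_n\rangle|\le\tau$, and
$$0\preceq\frac1{\alpha N_v}\sum_{n\le N_v,\ n\notin\mathcal T_v}\langle v,y_n\rangle^2y_ny_n^\top\preceq SK\tau^2\hat\Sigma\preceq L^{-12}I.$$
The total error is $O(L^{-12})\le L^{-11}$.

Finally, every selected signal has $|\langle v,y_n\rangle|\ge\tau/3$. Since $N_v=\tilde O(K)$ for light $v$,
$$|\mathcal T_v|\le9\tau^{-2}N_v\,v^\top\hat\Sigma v=\tilde O(sS).\qquad∎$$

**Lemma B.4 (Branching).** *The forest of Appendix A has the following properties.*

- (a) *W.o.p., every $k$ is held by some leaf.*
- (b) *Except with probability $9e^{-5\lambda}$, all nodes $u$ at depth $H-1$ have $|J(u)|\le1$.*
- (c) $\mathbb E\sum_u|J(u)|\le16L^3K$.

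*Proof.* For fixed $k$, the variables $\xi_w(k)$ are independent standard Gaussians. The density of their absolute value is bounded by one. Note also that $L^2K\le n_0S\le2L^2K$.

(a) Consider a tree whose seed contains $k$. Each non-root node passes the test $|\xi_w(k)|\ge\theta+3\gamma$ with a probability $p_0\in[1/2-3\gamma,1/2]$. Let $Z$ count the leaves that hold $k$. Then $\mathbb EZ=(2p_0)^H\ge1-6\gamma H\ge1/2$. Sorting pairs of leaves by their last common ancestor gives
$$\mathbb EZ^2=\mathbb EZ\,\Big(1+\sum_{j=1}^H2^{j-1}p_0^j\Big)\le(1+H/2)\,\mathbb EZ.$$
Thus $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/(H+2)$. Each seed contains $k$ with probability $S/K$, and the trees are independent. So no leaf holds $k$ with probability at most $\exp(-L^2/(H+2))\le e^{-L/2}$.

(b) For $j\ne k$, the correlation of $\xi_w(j)$ and $\xi_w(k)$ is at most $\mu\le L^{-15}$ in magnitude. The probability that both are at least $\theta-3\gamma$ in magnitude tends to $1/4$ uniformly as $L\to\infty$, so it is at most $1/3$. A union bound over trees, nodes and pairs bounds the failure probability by
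$$n_0S^2\,2^{H-1}3^{-(H-2)}\le9K^3(2/3)^H\le9e^{-5\lambda}.$$

(c) The roots contribute $n_0S$. The nodes at depth $l\ge1$ contribute at most $n_0S\,2^l(1/2+3\gamma)^{l-1}\le4n_0S$ in expectation. Summing over the $H+1\le2L$ levels proves the claim. ∎

## Appendix C: Proof of Theorem 4.1

We use Warren's theorem [23], in the version of [15] that allows zero signs. It states that $\ell$ real polynomials of degree at most $\Delta$ in $n\le\ell$ variables realise at most $(C\Delta\ell/n)^n$ sign patterns.

Order and signs can be corrected in $K\le t$ further steps, so we may ignore them. Let $\Lambda=2BdKN$ and $t=\lfloor c_1SK/(B^4\log\Lambda)\rfloor$, where $c_1$ is a small absolute constant. If $t<K$ there is nothing to prove. Shorter schemes can be padded, so it suffices to rule out schemes of length exactly $t$.

**Regularising the schemes.** There are at most $(N+t)^{2t}$ ways to choose which vectors are combined. For each choice, the output is $\Psi=YW$. The entries of $W\in\mathbb R^{N\times K}$ are polynomials of degree at most $t$ in the $2t$ scalars.

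The matrix $W$ may be arbitrarily large, so we pass to bounded matrices. With $\kappa=2000B$, define
$$Q=W^\top W(\kappa I+W^\top W)^{-1},\qquad V=W(I-Q),\qquad Z=W(\kappa I+W^\top W)^{-1}W^\top.$$
The singular value decomposition of $W$ shows that
$$\|V\|^2\le\kappa/4,\qquad0\preceq Q\preceq I,\qquad0\preceq Z\preceq I,\qquad Z\preceq WW^\top/\kappa,\qquad\operatorname{tr}Q=\operatorname{tr}Z.$$

**A net.** The entries of $V$ and $Z$ are rational functions of the scalars. Their common denominator $\det(\kappa I+W^\top W)$ is positive, and all degrees are at most $2Kt$. Compare every entry with every point of a grid of mesh $\Lambda^{-C_1}$ in $[-\sqrt\kappa,\sqrt\kappa]$, where $C_1$ is a large absolute constant. This gives $\Lambda^{O(1)}$ polynomial sign conditions.

Pick one pair $(V,Z)$ for each choice of combined vectors and each realised sign pattern. By Warren's theorem this yields an entrywise $\Lambda^{-C_1}$-net of all possible pairs. It is independent of the data and has at most $e^h$ elements, where
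$$K\le h:=C_2\,t\log\Lambda\le C_2c_1SK/B^4 .$$

**Estimates for one pair.** Fix $(V,Z)$ in the net, and let $\langle\cdot,\cdot\rangle$ also denote the Frobenius inner product. By (12), the sum $\langle YV,\Phi\rangle=\sum_n\langle y_n,\Phi V^\top e_n\rangle$ is subgaussian with variance proxy $(2B^2/S)\|\Phi V^\top\|_F^2\le1000B^4K/S$. For small $c_1$ it follows that, except with probability $e^{-2h}$,
$$\langle YV,\Phi\rangle\le K/4.\tag{13}$$

Next condition on the coefficients and diagonalise $Z$. For $\xi\sim\mathcal N(0,1)$, $b\in\mathbb R$ and $z\ge0$ we have $\mathbb E\exp(-z(b+\xi)^2/2)\le(1+z)^{-1/2}$. Since $\rho^2=1/d$, this gives
$$\mathbb E\exp\Big(-\frac d2\operatorname{tr}(YZY^\top)\Big)\le\det(I+Z)^{-d/2}\le\exp\Big(-\frac d4\operatorname{tr}Z\Big).$$
By Markov's inequality, except with probability $e^{-2h}$,
$$\operatorname{tr}Z\le2\operatorname{tr}(YZY^\top)+8h/d.\tag{14}$$

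**Conclusion.** Except with probability $2e^{-h}+e^{-K}\le3e^{-K}$, the bounds (13) and (14) hold on the whole net, and $\|Y\|_F\le\sqrt{BN}+\sqrt N+\sqrt{2K/d}\le2\Lambda$. For large $C_1$, both bounds then extend to all schemes with an additive error of at most $10^{-5}/B$.

Suppose that some scheme achieves $\|\psi_k-\phi_k\|\le1/2$ for all $k$. Then $\langle\Psi,\Phi\rangle\ge K/2$ and $\|\Psi\|_F^2\le9K/4$. We have $\operatorname{tr}(YZY^\top)\le\|\Psi\|_F^2/\kappa$ and $S\le K\le Bd$. So for small $c_1$, (14) yields
$$\operatorname{tr}Q\le\frac{9K}{4000B}+\frac{8C_2c_1K}{B^3}+\frac{10^{-5}}B\le\frac K{400B}.$$
Since $\Psi=YV+\Psi Q$, it follows from (13) that
$$\frac K2\le\langle YV,\Phi\rangle+\langle\Psi,\Phi Q\rangle\le\frac K4+10^{-5}+\frac32\sqrt{KB\operatorname{tr}Q}\le\frac K4+10^{-5}+\frac{3K}{40}.$$
This is a contradiction. ∎
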